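# How Much Do Schrödinger Bridge Drifts on a Time Grid Determine? Optimal Error Bounds for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional diffusion Schrödinger bridge (CDSB) estimator evaluates a policy using bridge drifts that are $\epsilon$-accurate on a time grid of step $h$. Its known error bound is of order $H^2(\epsilon+\sqrt{dh})$ for horizon $H$ and dimension $d$. We determine how far any estimator that sees only the learned drifts and rewards can improve on this bound. Take a Brownian reference, a standard Gaussian prior and $L$-Lipschitz drifts on $[0,T]$, with $L\ge2$, $T\ge1$ and $h\le 1/(50L^2T)$. The optimal total variation error for a transition law is then, up to universal constants, $\min\{1,\eta\}$, where

$$\eta=\epsilon\sqrt T+\frac{Lh\sqrt d}{\log(e+L\sqrt{dh}/\epsilon)}.$$

For rewards in $[0,1]$, $d\ge2$ and $H\ge3$, the optimal value error is of order $H\min\{1,\sqrt H\eta\}$. The second term of $\eta$ is also sharp for Ornstein–Uhlenbeck references of rate at most one. Our upper bounds are information-theoretic. They rest on a quantitative backward uniqueness estimate, which also gives a reverse data processing inequality for Gaussian smoothing of densities with Lipschitz scores.

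## 1 Introduction

Model-based off-policy evaluation (OPE) estimates the value of a target policy by simulating it in a learned model. The CDSB estimator of Anonymous (n.d.), called the source paper below, represents each transition law as the endpoint of a Schrödinger bridge. Its analysis assumes that the true drifts are $L$-Lipschitz and that the learned drifts have $L^2$ error at most $\epsilon$ at the times $h,2h,\dots,T$. With the remaining parameters fixed, it obtains transition error $O(\epsilon+\sqrt{dh})$ and value error $O(H^2(\epsilon+\sqrt{dh}))$.

Part of such a bound may be removed by a better analysis or a better sampler. Another part may be unavoidable, because different environments can be compatible with the same learned drifts. We compute this unavoidable part.

The grid omits time $0$, where the bridge equals the transition law. Crossing the last interval therefore requires solving a heat equation backwards, and the heat flow hides fast oscillations. This leads to a lower bound.

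Matching it is harder, for three reasons. The drift equation is nonlinear. The dependence on dimension must be exactly $\sqrt d$. Finally, each candidate environment measures drift error under its own marginals, so one learned drift could fit two very different bridges on almost disjoint sets.

**Contributions.** First, under the conditions in the abstract, we determine the optimal transition and value errors up to universal constants. Second, we show that the Euler sampler does not attain the optimal transition error. At small fixed accuracies it needs at least order $\sqrt d$ steps, whereas order $\sqrt d/\log d$ equally spaced grid times are necessary and sufficient. Third, we prove that for $Lh\le1/400$, two densities with $L$-Lipschitz scores and KL divergence at least one keep divergence at least $ce^{-CLh\sqrt d}$ after Gaussian smoothing of variance $h$.

### 1.1 Related Work

**Off-policy evaluation.** The simulation lemma converts uniform total variation error into value error with a factor $H^2$; see Lobel & Parr (2024) for its tight form. Uniform Hellinger error gives $H^{3/2}$ by standard tensorization. Our work concerns the transition error that enters this step.

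**Discretization of diffusions and bridges.** The source paper adapts the Girsanov argument of Chen et al. (2023). Kaneko & Nakano (2026) obtain order $\sqrt h$ for Schrödinger–Föllmer sampling without a Lipschitz drift. For DDPM with $N$ steps, Jiao et al. (2025) prove the rate $\tilde O(L\sqrt d/N)$ under a relaxed Lipschitz condition, together with a KL lower bound for that sampler. These results analyze particular algorithms.

**Lower bounds.** Xun & Price (2026) and Kou & Wang (2026) bound the number of noise levels or rounds needed by samplers with limited query budgets. Giapitzakis et al. (2026) study how well approximate scores along the whole diffusion determine a distribution. Here the estimator sees entire vector fields and has unlimited computation, but only at the grid times. To our knowledge, the optimal error in this setting was not known.

**Backward uniqueness.** Logarithmic rates for Gaussian deconvolution are classical in fixed dimension (Carroll & Hall, 1988; Fan, 1991), and our oscillating example follows that tradition. We use the logarithmic convexity method of Agmon & Nirenberg (1967) and Bardos & Tartar (1973), with weights in the spirit of Poon (1996). Klartag & Putterman (2023) prove a related monotonicity for log-concave measures. We apply the method to the difference of two bridge drifts, which solves a linear system with a bounded zeroth-order coefficient.

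## 2 Problem Formulation

**Symbols and notations.** We consider an MDP with horizon $H$, states in $\mathbb R^d$, actions in $[0,1]^d$, transition densities $p_t(\cdot|s,a)$ and rewards $R_t(s,a)$. The value of the target policy is $V^\pi=\mathbb E^\pi\sum_{t=1}^HR_t(s_t,a_t)$. The source paper names the unit cube as its state space. We use $\mathbb R^d$, as its transition analysis does, because Lipschitz drifts force the transition densities to be positive everywhere.

Let $\gamma=\mathcal N(0,I)$ and $P_s\varphi(x)=\mathbb E\varphi(x+\sqrt sZ)$ with $Z\sim\gamma$. Write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. The letters $c,C$ denote positive universal constants. Scalars in matrix inequalities stand for multiples of the identity.

**Problem setup.** An estimator receives $\pi$, the initial distribution, the learned rewards, and both learned drifts at all grid times and all $(t,s,a)$. It may process them arbitrarily. It does not see the logged trajectories. This is the information on which Theorem 4.1 of the source paper is based.

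## 3 Model-Based Estimation from Grid Drifts

### 3.1 The Bridge and Its Backward Kernels

The reference process is $dX_r=-\lambda X_r\,dr+dW_r$, and the prior is $\gamma$. The case $\lambda=0$ is Brownian. The case $\lambda=1/2$ is the DDPM reference suggested in the source paper, after rescaling time. Put

$$\sigma_s=\frac{1-e^{-2\lambda s}}{2\lambda},\qquad\bar\sigma_s=e^{2\lambda s}\sigma_s,$$

both equal to $s$ when $\lambda=0$. A bridge is a positive solution of the Schrödinger system

$$\widehat\Psi_r(x)=e^{\lambda dr}(P_{\bar\sigma_r}\widehat\Psi_0)(e^{\lambda r}x),\qquad
\Psi_{T-s}(x)=(P_{\sigma_s}\Psi_T)(e^{-\lambda s}x),\qquad\Psi_T\widehat\Psi_T=\gamma.\tag{1}$$

Its marginals are $q_r=\Psi_r\widehat\Psi_r$ and its endpoint is $p=q_0$. We call $b_r=\nabla\log\widehat\Psi_r$ the backward drift and $z_r=\nabla\log\Psi_r$ the forward drift. Given $X_{r+s}=x$, the density of $X_r$ is

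$$K_{r,s}(x,y)\ \propto\ \widehat\Psi_r(y)\exp\Big(-\frac{|y-e^{\lambda s}x|^2}{2\bar\sigma_s}\Big).\tag{2}$$

### 3.2 Estimation by Consistency

Our estimator selects any MDP that, together with the learned inputs, satisfies Assumptions 1–3 below. It returns that MDP's transition laws and value. The true MDP is one candidate, so it suffices to show that any two candidates are close. We make no claim of computational efficiency.

## 4 Theoretical Analysis

Let $h=T/N$ and $\epsilon>0$. Unless stated otherwise,

$$0\le\lambda\le1,\qquad L\ge2,\qquad T\ge1,\qquad h\le\frac1{50L^2T}.\tag{3}$$

In particular $Lh\le1/100$. For larger $h$, the source paper's total variation bound is already at least of constant order. We make the following assumptions.

1. Every $p_t(\cdot|s,a)$ is the endpoint of a bridge whose drifts $b_r,z_r$ are $L$-Lipschitz for all $r\in[0,T]$.
2. For each of these bridges and each $j=1,\dots,N$, the learned fields $\tilde b_j,\tilde z_j$ satisfy
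$$\int|\tilde b_j-b_{jh}|^2dq_{jh}\le\epsilon^2,\qquad\int|\tilde z_j-z_{jh}|^2dq_{jh}\le\epsilon^2.$$
3. Rewards lie in $[0,1]$, and the learned rewards have uniform error at most $\epsilon$.

These correspond to Assumptions (1), (4) and (6) of the source paper. The learned fields need only be measurable.

Let $\mathcal E_{\rm OPE}$ be the infimum, over estimators, of the largest error $|\widehat V^\pi-V^\pi|$ over all policies, MDPs and inputs satisfying Assumptions 1–3. Define $\mathcal E_{\rm TV}$ in the same way for estimating the endpoint of one bridge in total variation under Assumptions 1–2. Set

$$\ell=\log\Big(e+\frac{L\sqrt{dh}}\epsilon\Big),\qquad
\eta_+=\epsilon\sqrt T+\frac{Lh\sqrt d}\ell,\qquad
\eta_-=\epsilon\sqrt{\sigma_T}+\frac{Lh\sqrt d}\ell .$$

For the Brownian reference, $\eta_-=\eta_+$. In general their first terms differ by a factor of at most $\sqrt{1+2\lambda T}$.

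**Theorem 4.1** Under (3), for $d\ge2$ and $H\ge3$,

$$cH\min\{1,\sqrt H\,\eta_-\}\ \le\ \mathcal E_{\rm OPE}\ \le\ CH\min\{1,\sqrt H\,\eta_+\}.$$

The upper bound needs no moment bound and no bound on the policy density. The lower bound holds with exact rewards, a uniform target policy and drifts that are $\epsilon$-accurate in supremum norm. It also holds for the expected error of randomized estimators. For $\lambda=0$, the hard instances satisfy all six numbered assumptions of the source paper, with second moments $O(T(d+H))$.

Theorem 4.1 rests on the corresponding result for one transition.

**Theorem 4.2** Under (3), for every $d\ge1$,

$$c\min\{1,\eta_-\}\ \le\ \mathcal E_{\rm TV}\ \le\ C\min\{1,\eta_+\}.$$

Moreover, any two bridges that satisfy Assumptions 1–2 with the same learned backward drifts have endpoints with $\mathrm{Hel}(p,p')\le C\eta_+$.

The second term of $\eta_\pm$ equals $LT\sqrt d/(N\ell)$. It thus depends on the number of grid times multiplied by, roughly, the number of accurate digits.

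For example, fix $L$, $T$ and a sufficiently small target error, and let $d\to\infty$. If $\epsilon$ is a sufficiently small constant, the least sufficient $N$ in the range (3) is $\Theta(\sqrt d/\log d)$. If $\epsilon=e^{-\sqrt d}$, a bounded $N$ suffices. The source paper's bound requires $N$ of order $d$ in both cases.

The main estimate also has a consequence that does not involve bridges.

**Theorem 4.3** Let $L,h>0$ with $Lh\le1/400$. Let $p,p'$ be positive densities on $\mathbb R^d$ whose scores $\nabla\log p$ and $\nabla\log p'$ are $L$-Lipschitz. If $\mathrm{KL}(P_hp\,|\,P_hp')\le\alpha^2$ with $\alpha>0$, then

$$\mathrm{KL}(p\,|\,p')\le C\alpha^2+\frac{CL^2h^2d}{\log^2(e+Lh\sqrt d/\alpha)}.$$

No convexity, isoperimetric or tail assumption is required.

## 5 Examples

### 5.1 Bridges That the Grid Cannot Distinguish

We work in one dimension and take products later. Each example specifies $\psi=\widehat\Psi_0$, which determines the bridge through (1). By (2), its endpoint $p^\psi$ satisfies

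$$\int\varphi\,dp^\psi=\mathbb E\,\frac{P_{\bar\sigma_T}(\psi\varphi)(e^{\lambda T}Y)}{P_{\bar\sigma_T}\psi(e^{\lambda T}Y)},\qquad Y\sim\mathcal N(0,1).\tag{4}$$

The *null bridge* has $\psi\equiv1$. Its backward drift is zero and its endpoint is $p^0=\mathcal N(0,\varsigma^2)$, where $\varsigma^2=e^{2\lambda T}(1+\sigma_T)$.

**Proposition 5.1** Every $\mathcal N(m,\varsigma^2)$ is the endpoint of a bridge with $L$-Lipschitz drifts. There are also two one-dimensional bridges with $L$-Lipschitz drifts and endpoint second moments at most $2\varsigma^2$, with the following properties.

(a) The drifts of the first are uniformly within $\epsilon$ of the null drifts, and $\mathrm{TV}(p^\psi,p^0)\ge c\min\{1,\epsilon\sqrt{\sigma_T}\}$.

(b) The drifts of the second are uniformly within $\epsilon/\sqrt d$ of the null drifts for $r\ge h$, and $\mathrm{TV}(p^\psi,p^0)\ge Lh/(128\ell)$.

*Proof.* We first reduce the claims about $z_r$ to bounds on $b_T$. If $|\partial_xb_T|\le1/2$, then $-\partial_x^2\log\Psi_T\in[1/2,3/2]$, so every $z_r$ is $3/2$-Lipschitz by Lemma 3(a). Next apply the identity

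$$P_\sigma(\gamma\varphi)(x)=P_\sigma\gamma(x)\;\mathbb E\,\varphi\Big(\frac x{1+\sigma}+\sqrt{\frac\sigma{1+\sigma}}\,Z\Big)$$

to $\varphi=1/\widehat\Psi_T$. It shows that $z_r$ differs from the null forward drift by at most $\sup|b_T|$.

For $\psi=e^{\theta x}$ we have $b_r=\theta e^{\lambda r}$ and $p^\psi=\mathcal N(\theta\bar\sigma_T,\varsigma^2)$. This proves the first assertion. For (a), choose $\theta$ so that the mean is $\varsigma\min\{1,\epsilon\sqrt{\sigma_T}/2\}$. Since $\sigma_T\ge T/(1+2\lambda T)\ge1/3$, we get $\theta e^{\lambda T}\le\frac\epsilon2\sqrt{1+1/\sigma_T}\le\epsilon$.

For (b), take

$$\psi(x)=1+A\sin\omega x,\qquad\omega^2=\frac{4\ell}h,\qquad A=\frac L{4\omega^2}=\frac{Lh}{16\ell}.$$

Then $\widehat\Psi_r\propto1+Ae^{-\omega^2\bar\sigma_r/2}\sin(\omega e^{\lambda r}x)$. Because $\bar\sigma_r\ge r$ and $\omega^2\ge8\lambda$,

$$|b_r|\le2A\omega e^{-\ell r/h},\qquad|\partial_xb_r|\le2A\omega^2e^{-\ell r/h}=\tfrac L2e^{-\ell r/h}.$$

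For $r\ge h$, the first bound is at most $L\sqrt he^{-\ell}\le\epsilon/\sqrt d$. At $r=T$, the second is at most $1/2$, since $N\ge L$.

Put $\rho=e^{-\omega^2\bar\sigma_T/2}\le1/10$ and $\xi=\omega e^{\lambda T}Y$. By (4) and $\mathbb E\sin\xi=0$,

$$\int\sin(\omega x)\,dp^\psi=\mathbb E\,\frac{\rho\sin\xi+\frac A2(1-\rho^4\cos2\xi)}{1+A\rho\sin\xi}\ge-2A\rho^2+\frac{A(1-\rho^4)}{2(1+A\rho)}\ge\frac A4.$$

The same integral vanishes under $p^0$, so $\mathrm{TV}\ge A/8$. Finally, (4) gives $p^\psi\le\frac{1+A}{1-A}p^0\le2p^0$, which bounds the second moment. □

### 5.2 The Euler Sampler Misses the Logarithm

The next example is the bridge analogue of the Gaussian example of Jiao et al. (2025).

**Proposition 5.2** Let $\lambda=0$. For some bridge satisfying Assumption 1, the sampler $X_{j-1}=X_j+hb_{jh}(X_j)+\sqrt hZ_j$, started from $X_N\sim\gamma$ and run with exact drifts, has total variation error at least $c\min\{1,Lh\sqrt d\}$.

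*Proof.* Take $\widehat\Psi_0=e^{-L|x|^2/2}$ and put $t_j=1/L+jh$. Then $b_r(x)=-x/(1/L+r)$, and $\Psi_T$ is Gaussian with precision $1-1/t_N\in(0,1)$. Hence Assumption 1 holds.

The exact step and the Euler step both have mean $(t_{j-1}/t_j)X_j$. Their variances are $h-h^2/t_j$ and $h$. The final variance of each coordinate therefore exceeds the exact one by

$$\sum_{j=1}^N\Big(\frac{t_0}{t_{j-1}}\Big)^2\frac{h^2}{t_j}\ge\frac h{16},$$

as the terms with $j\le1/(Lh)$ show. The exact variance is $(t_0/t_N)^2+t_0T/t_N\le2/L$. So each coordinate has total variation error at least $cLh$, and Lemma 4 applies. □

## 6 Conclusions

For a Brownian reference in the range (3), we have determined up to universal constants how accurately grid drifts identify a transition law and a policy value. The term $\sqrt{dh}$ in the CDSB bound can be lowered to $h\sqrt d/\ell$ and no further. We do not know an efficient estimator that attains the logarithmic gain. The lower bounds concern uniform grids and do not cover estimators that reuse the logged trajectories.

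## References

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

Anonymous. Schrödinger bridge to bridge generative diffusion method to off-policy evaluation. Manuscript under double-blind review, n.d.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.*, 50, 1973.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1988.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*, 2023.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1991.

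G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

Y. Jiao, Y. Zhou, and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.

T. Kaneko and Y. Nakano. Total variation bounds for Schrödinger–Föllmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 32, 2023.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024.

C.-C. Poon. Unique continuation for parabolic equations. *Comm. Partial Differential Equations*, 21, 1996.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

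## A Appendix

### A.1 Proof of Theorem 4.2

Let $\widehat\Psi,\widehat\Psi'$ solve the first equation in (1) and have $L$-Lipschitz backward drifts on the time interval considered. Primes always refer to the second solution. Write

$$w_r=\log(\widehat\Psi'_r/\widehat\Psi_r),\qquad v_r=\nabla w_r=b'_r-b_r,\qquad\beta=Lh\sqrt d.$$

Lemmas 1 and 2 need only $0\le\lambda\le L$ and $Lh\le1/100$.

Call a probability density $m$ a *window* if $\frac1{2h}\preceq-\nabla^2\log m\preceq\frac3{2h}$. By (2), each $K_{r,h}(x,\cdot)$ is a window. Every density with an $L$-Lipschitz score is a mixture of windows, namely the conditional laws of $X$ given $X+\sqrt hZ$.

The first lemma bounds the divergence of one backward step using the drift difference at its starting time only.

**Lemma 1** Let $J\ge1$ be an integer with $Jh\le\min\{r_0,1/(8L)\}$, and let $m$ be a mixture of windows. Put

$$U_0=h\int|v_{r_0}|^2dm,\qquad\bar\kappa=\int\mathrm{KL}\big(K_{r_0-h,h}(x,\cdot)\,|\,K'_{r_0-h,h}(x,\cdot)\big)\,m(dx).$$

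Then for every real $\ell\ge1$,

$$\bar\kappa\le CU_0+\frac C{J^2}\Big(e^\ell U_0+\frac{\beta^2}{\ell^2}\Big).$$

*Proof.* Both sides are affine in $m$, so assume that $m$ is a window.

**Step 1: the weight.** Start the first backward process from $m$ at time $r_0$. Its law at time $r=r_0-s$ is $m_r=\widehat\Psi_r\Phi_r$, where

$$\Phi_r(x)=P_{\sigma_s}(m/\widehat\Psi_{r_0})(e^{-\lambda s}x).$$

We have $\frac1{3h}\preceq-\nabla^2\log\Phi_{r_0}\preceq\frac2h$. For $0\le s\le Jh$, Lemma 3(a) gives

$$\frac1{2(s+3h)}\preceq-\nabla^2\log\Phi_{r_0-s}\preceq\frac1{s+h/2}.\tag{5}$$

In particular, all these $m_r$ are $L$-strongly log-concave. Define

$$I(s)=\int|v_r|^2dm_r,\qquad D(s)=\int\|\nabla v_r\|_F^2\,dm_r\le4L^2d,\qquad\nu(s)=\frac{D(s)}{I(s)}.$$

If $I$ vanishes at some time, then $\widehat\Psi$ and $\widehat\Psi'$ are proportional at that time. By injectivity of Gaussian convolution they are proportional at all times, and $\bar\kappa=0$. So assume $I>0$.

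For $0<s<Jh$, the spatial derivatives of order at least three of $\log\widehat\Psi_r$, $\log\widehat\Psi'_r$ and $\log\Phi_r$ are multiples of cumulants of uniformly strongly log-concave kernels. They are therefore bounded in $x$, locally uniformly in $s$. Together with the Gaussian tails of $m_r$, this justifies the differentiations and integrations by parts below. By dominated convergence, $I$ and $\int w_r\,dm_r$ are continuous up to the endpoints.

**Step 2: differential inequalities.** Put

$$u=-\lambda x+\tfrac12(\nabla\log\Phi_r-b_r),\qquad\mathsf D=\partial_r+u\cdot\nabla,\qquad\mathcal L=\Delta+\nabla\log m_r\cdot\nabla.$$

The Kolmogorov equations for $\widehat\Psi$ and $\Phi$ give $\partial_rm_r+\nabla\cdot(um_r)=0$. Hence $\frac d{dr}\int G\,dm_r=\int\mathsf DG\,dm_r$. The operator $\mathcal L$ is symmetric in $L^2(m_r)$.

Subtracting the equations for $\log\widehat\Psi'$ and $\log\widehat\Psi$ gives

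$$\partial_rw=\tfrac12\Delta w+(b+\lambda x)\cdot\nabla w+\tfrac12|\nabla w|^2.$$

Take the gradient and use $(\nabla b)v+(\nabla v)v=(\nabla b')v$. We obtain

$$\mathsf Dw=\tfrac12\mathcal Lw+\tfrac12|v|^2,\qquad\mathsf Dv=\tfrac12\mathcal Lv+Bv,\qquad B=\nabla b'+\lambda,\quad\|B\|_{\rm op}\le2L.\tag{6}$$

The nonlinearity has been absorbed into the bounded matrix $B$. Since $\log(K/K')(x,y)=w_{r_0}(x)-w_{r_0-h}(y)$, the first identity in (6) yields

$$\bar\kappa=\frac12\int_0^hI(s)\,ds.\tag{7}$$

With inner products in $L^2(m_r)$, the second identity gives

$$\partial_rI=-D+2\langle v,Bv\rangle,\qquad
\partial_rD=-\|\mathcal Lv\|^2-2\langle\mathcal Lv,Bv\rangle-2\sum_i\int\nabla v_i^\top(\nabla u)\nabla v_i\,dm_r.$$

Let $t=s+h/2$. By (5), $-2\nabla u\preceq3L+1/t$. Also $\|\mathcal Lv+\nu v\|^2=\|\mathcal Lv\|^2-\nu D$. Therefore

$$I\,\partial_r\nu\le-\|\mathcal Lv+\nu v\|^2-2\langle\mathcal Lv+\nu v,Bv\rangle+(3L+1/t)D\le4L^2I+(3L+1/t)D.$$

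In terms of $s$,

$$|\partial_s\log I-\nu|\le4L,\qquad\partial_s\nu\ge-4L^2-(3L+1/t)\nu.\tag{8}$$

The function $F=1+t\nu$ thus satisfies $\partial_sF\ge-4L^2t-3Lt\nu\ge-3LF$. Since $3LJh\le3/8$,

$$F(s_1)\le2F(s_2)\qquad\text{whenever }s_1\le s_2.\tag{9}$$

**Step 3: the case $J=1$.** Let $U_1=hI(h)$ and $\Lambda=\log(U_1/U_0)$. By (7), (8) and $\nu\ge0$, we have $\bar\kappa\le U_1=e^\Lambda U_0$. If $\Lambda\le10$, the lemma follows for every $J$. Assume from now on that $\Lambda>10$.

By (8), $\int_0^h\nu\ge\Lambda-1$, so the average of $F$ over $[0,h]$ is at least $(\Lambda-1)/2$. By (9), its average over any $[s,h]$ is at least $(\Lambda-1)/4$, and so is its value at any $s>h$. Since $(\Lambda-5)/4\ge\Lambda/8$, and $t\le3h/2$ on $[0,h]$, we obtain

$$\int_s^h\nu\ge\frac{\Lambda(h-s)}{12h}\quad(s<h),\qquad\qquad\nu(s)\ge\frac\Lambda{8t}\quad(h<s<Jh).\tag{10}$$

The first bound and (8) give $I(s)\le2I(h)e^{-\Lambda(h-s)/(12h)}$. Hence $\bar\kappa\le12U_1/\Lambda$.

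Now divide the first bound in (10) by $h-s$, use $\nu\le4L^2d/I$, and let $s\uparrow h$. This gives $U_1\le48\beta^2/\Lambda$, and so $\bar\kappa\le576\beta^2/\Lambda^2$. Use this bound when $\Lambda\ge\ell$, and use $\bar\kappa\le e^\ell U_0$ otherwise.

**Step 4: the case $J\ge2$.** If $U_1\le\beta^2/(J\ell)^2$, we are done. Otherwise, $\partial_sI\le4L^2d+4LI$ gives

$$\frac{I(Jh)}{I(h)}\le2\Big(1+\frac{4J\beta^2}{U_1}\Big)\le10J^3\ell^2.$$

On the other hand, $\int_h^{Jh}ds/t=\log\frac{2J+1}3\ge\frac12\log J$. So (8) and (10) imply

$$\frac\Lambda{16}\log J\le\frac12+\log(10J^3\ell^2).$$

It follows that $\bar\kappa\le e^\Lambda U_0\le C\ell^{32/\log J}U_0$. If $J\ge\ell$, the power of $\ell$ is at most $e^{32}$. If $2\le J<\ell$, it is at most $\ell^{47}\le\ell^{49}/J^2\le Ce^\ell/J^2$. □

Assumption 2 controls $v$ only where both bridges have mass. The next lemma removes this restriction when the two kernels overlap.

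**Lemma 2** Let $\mu=K_{r,h}(x,\cdot)$ and $\mu'=K'_{r,h}(x,\cdot)$ satisfy $\mathrm{KL}(\mu|\mu')\le1/64$. For every measurable field $\tilde b$,

$$\int|v_r|^2d\mu\le32\int|\tilde b-b_r|^2d\mu+32\int|\tilde b-b'_r|^2d\mu'.$$

*Proof.* Let $E=\int|v_r|^2d\mu$ and $\Omega=\{\mu'<\mu/4\}$. On $\Omega$ we have $(\sqrt\mu-\sqrt{\mu'})^2\ge\mu/4$. With Lemma 3(b), this gives

$$\mu(\Omega)\le4\,\mathrm{KL}(\mu|\mu')\le\min\{1/16,\ 4hE\}.$$

Let $\theta^2=2E+128L^2h$ and $G=(|v_r|-\theta)_+$. The function $G$ is $2L$-Lipschitz, and $\mu(G>0)\le E/\theta^2\le1/2$. By Cauchy–Schwarz and the Poincaré inequality,

$$\int G^2d\mu\le2\operatorname{Var}_\mu G\le16L^2h\,\mu(G>0)\le E/8.$$

Consequently

$$\int_\Omega|v_r|^2d\mu\le2\theta^2\mu(\Omega)+\frac E4\le\Big(\frac12+1024L^2h^2\Big)E\le\frac34E.$$

So $E\le4\int_{\Omega^c}|v_r|^2d\mu\le16\int|v_r|^2\min(\mu,\mu')$. Finally use $|v_r|^2\le2|\tilde b-b_r|^2+2|\tilde b-b'_r|^2$. □

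**Proof of the upper bound.** Consider two bridges that are consistent with the same fields $\tilde b_j$. Let $Q,Q'$ be the laws of their grid paths $(X_N,\dots,X_0)$, where $X_j$ is the position at time $jh$. Put $\alpha=\epsilon\sqrt h$, so that $\ell=\log(e+\beta/\alpha)$.

Let $\kappa_j(x)$ be the KL divergence between the two kernels from $X_j=x$ to $X_{j-1}$. Let $M_j$ be the likelihood ratio $dQ'/dQ$ of $(X_N,\dots,X_j)$. Call an index $j\ge1$ *safe* if $M_j\ge1/4$ and $\kappa_j(X_j)\le1/64$. Let $S_j$ be the event that $N,\dots,j$ are all safe, and let $S_{N+1}$ be the whole space. We first bound

$$\Sigma=\sum_{j=1}^N\mathbb E_Q\big[\mathbf 1_{S_{j+1}}\kappa_j(X_j)\big].$$

For $j<N$, Lemma 2 applies on $S_{j+1}$ to the kernels leaving $X_{j+1}$. On that event, $Q\le4Q'$ for the path up to $X_{j+1}$. Hence

$$h\,\mathbb E_Q\big[\mathbf 1_{S_{j+1}}|v_{jh}(X_j)|^2\big]\le32h(\epsilon^2+4\epsilon^2)=160\alpha^2.$$

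The same bound holds for $j=N$, because both marginals at time $T$ equal $\gamma$.

Given $(X_N,\dots,X_{j+1})$, the law of $X_j$ is a window. The law of $X_N$ is a mixture of windows. Apply Lemma 1 conditionally, with $r_0=jh$ and $J_j=\min\{j,\lfloor1/(8Lh)\rfloor\}$. This gives

$$\Sigma\le CN\alpha^2+C\Big(e^\ell\alpha^2+\frac{\beta^2}{\ell^2}\Big)\sum_{j=1}^NJ_j^{-2}.$$

The last sum is at most $2+256L^2hT\le8$. Also $e^\ell\alpha^2=e\alpha^2+\alpha\beta\le C(\alpha^2+\beta^2/\ell^2)$, because $x\le C(1+x^2/\log^2(e+x))$ for $x\ge0$. As $N\alpha^2=\epsilon^2T$, we conclude that $\Sigma\le C\eta_+^2$.

Now stop the path at its first unsafe index, and let $\bar Q,\bar Q'$ be the stopped laws. The chain rule gives

$$\mathrm{Hel}^2(\bar Q,\bar Q')\le\mathrm{KL}(\bar Q|\bar Q')=\sum_j\mathbb E_Q[\mathbf 1_{S_j}\kappa_j(X_j)]\le\Sigma.$$

By Markov's inequality, stopping with $\kappa_j>1/64$ has $Q$-probability at most $64\Sigma$. Stopping with $M_j<1/4$ has $Q$-probability at most $4\Sigma$, since $d\bar Q'/d\bar Q<1/4$ on that event. Thus $Q(S_1^c)\le68\Sigma$, and

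$$Q'(S_1^c)\le2Q(S_1^c)+2\,\mathrm{Hel}^2(\bar Q,\bar Q')\le138\Sigma.$$

On $S_1$, the stopped path is the full path. Therefore

$$\mathrm{Hel}^2(p,p')\le\mathrm{Hel}^2(Q,Q')\le\Sigma+Q(S_1^c)+Q'(S_1^c)\le C\eta_+^2.$$

The estimator of Section 3.2 then gives the upper bound on $\mathcal E_{\rm TV}$.

**Proof of the lower bound.** Give the estimator the exact drifts of the product of $d$ null bridges. By Proposition 5.1, this input is also admissible for two alternatives. In the first, one factor is replaced by bridge (a). In the second, all factors are replaced by bridge (b).

By Proposition 5.1 and Lemma 4, their endpoints are at total variation distance at least $c\min\{1,\epsilon\sqrt{\sigma_T}\}$ and $c\min\{1,\beta/\ell\}$, respectively, from the null endpoint. The triangle inequality completes the proof. □

### A.2 Proof of Theorem 4.1

**Upper bound.** Take two MDPs that are consistent with the same input. By Theorem 4.2, their transition laws have squared Hellinger distance at most $\chi=\min\{2,C\eta_+^2\}$, uniformly in $(t,s,a)$. Integrating out one transition at a time shows that their trajectory laws under $\pi$ have Hellinger affinity at least $(1-\chi/2)^{H-1}$. Their total variation distance is thus at most $\sqrt{H\chi}$.

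The rewards differ by at most $2\epsilon$, so the values differ by at most $2H\epsilon+H\sqrt{H\chi}\le CH^{3/2}\eta_+$. They also differ by at most $H$.

**Lower bound.** Use either bridge (a) with $k=1$, or bridge (b) with $k=d-1$. Put

$$\vartheta=(Hk)^{-1/2},\qquad\delta=\min\{\vartheta,\mathrm{TV}(p^\psi,p^0)\}.$$

By Lemma 4, there is a function $\zeta:\mathbb R\to\{\pm1\}$ with mean $0$ under $p^0$ and mean $\delta$ under $p^\psi$.

We define two MDPs. States are $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, the initial state is $0$, and actions have no effect. At each transition, the coordinates of $x$ are drawn afresh and independently. In the null MDP they all have law $p^0$. In the alternative, the first $k$ have law $p^\psi$ instead.

In both MDPs, $y_2\sim\mathcal N(0,\varsigma^2)$, and for $t\ge2$,

$$y_{t+1}\sim\mathcal N\Big(\Big[y_t+\frac\varsigma{\sqrt k}\sum_{i\le k}\zeta(x_{t,i})\Big],\ \varsigma^2\Big),$$

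where $[\cdot]$ denotes reduction modulo $2\pi\varsigma\sqrt H$. The reward is $\frac12+\frac12\sin\big(y/(\varsigma\sqrt H)\big)$.

Every transition law is a product of endpoints from Proposition 5.1, and has second moment at most $C\varsigma^2(d+H)$. The factor for $y$ is the same in the two MDPs. Hence the exact drifts and rewards of the null MDP are an admissible input for both.

For $t\ge2$, the phase $y_t/(\varsigma\sqrt H)$ equals, modulo $2\pi$, $\vartheta$ times a sum of $k(t-2)$ independent signs, plus an independent $\mathcal N(0,(t-1)/H)$ variable. Its sine has mean zero in the null MDP. By Lemma 4, the mean is at least $e^{-1/2}k(t-2)\vartheta\delta/4$ in the alternative. Summing over $t$, the values differ by at least

$$cH^2k\vartheta\delta=cH\min\{1,\sqrt{Hk}\,\mathrm{TV}(p^\psi,p^0)\}.$$

Any estimator errs by at least half of this amount on one of the two MDPs. The two choices of bridge give the two terms of $\eta_-$. □

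### A.3 Proof of Theorem 4.3

Take $\lambda=0$, $\widehat\Psi_r=P_rp$ and $\widehat\Psi'_r=P_rp'$. By Lemma 3(a), their drifts are $2L$-Lipschitz for $r\le2h$. Let $m=P_{2h}p$.

The means of $K_{h,h}(x,\cdot)$ and $K'_{h,h}(x,\cdot)$ differ by $hv_{2h}(x)$. The chain rule and Lemma 3(b) give

$$\alpha^2\ge\int\mathrm{KL}(K_{h,h}|K'_{h,h})\,dm\ge\frac h4\int|v_{2h}|^2dm.$$

By the chain rule and data processing,

$$\mathrm{KL}(p|p')\le\alpha^2+\int\mathrm{KL}(K_{0,2h}|K'_{0,2h})\,dm.$$

Apply Lemma 1 with $(2L,2h)$ in place of $(L,h)$, and with $r_0=2h$, $J=1$ and $\ell=\log(e+\beta/\alpha)$. Here $U_0\le8\alpha^2$. As in Section A.1, $e^\ell\alpha^2\le C(\alpha^2+\beta^2/\ell^2)$, which proves the claim. □

### A.4 Auxiliary Lemmas

**Lemma 3** (standard facts)

(a) If $a_-\preceq-\nabla^2\log\varphi\preceq a_+$ and $1+sa_->0$, then

$$\frac{a_-}{1+sa_-}\preceq-\nabla^2\log P_s\varphi\preceq\frac{a_+}{1+sa_+}.$$

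(b) If a probability density $\mu'$ satisfies $-\nabla^2\log\mu'\succeq1/(2h)$, then

$$\operatorname{Var}_{\mu'}G\le2h\int|\nabla G|^2d\mu',\qquad
\frac1{4h}\Big|\int x\,d(\mu-\mu')\Big|^2\le\mathrm{KL}(\mu|\mu')\le h\int\Big|\nabla\log\frac\mu{\mu'}\Big|^2d\mu.$$

For (a), write $-\nabla^2\log P_s\varphi(x)=1/s-\mathrm{Cov}/s^2$, where the covariance is under the density proportional to $\varphi(y)e^{-|y-x|^2/(2s)}$. Then apply the Brascamp–Lieb and Cramér–Rao inequalities. Part (b) consists of the Poincaré, Talagrand and log-Sobolev inequalities for strongly log-concave measures (Bakry et al., 2014).

**Lemma 4** Let $p,p^0$ be probability densities on $\mathbb R$, and let $0\le\delta\le\mathrm{TV}(p,p^0)$. Some function $\zeta:\mathbb R\to\{\pm1\}$ has mean $0$ under $p^0$ and mean $\delta$ under $p$. If $\zeta_1,\dots,\zeta_n$ are independent signs with mean $\delta$, where $\delta\le\vartheta\le1$ and $n\vartheta^2\le1$, then

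$$\mathbb E\sin\Big(\vartheta\sum_i\zeta_i\Big)\ge\frac{n\vartheta\delta}4.$$

In particular, $\mathrm{TV}(p^{\otimes n},(p^0)^{\otimes n})\ge\frac18\min\{1,\sqrt n\,\mathrm{TV}(p,p^0)\}$.

*Proof.* By Lyapunov's convexity theorem for atomless measures, the pairs $(\int\zeta\,dp^0,\int\zeta\,dp)$ obtained from sign functions form a convex set. Let $\Omega=\{p>p^0\}$. The functions $0$ and $\mathbf 1_\Omega-p^0(\Omega)$ are convex combinations of $1$, $-1$ and $2\cdot\mathbf 1_\Omega-1$. So the set contains the segment from $(0,0)$ to $(0,\mathrm{TV}(p,p^0))$.

The expectation in the lemma is the imaginary part of $(\cos\vartheta+i\delta\sin\vartheta)^n$. The modulus of this number is at least $\cos^n\vartheta\ge1/2$. Its argument $n\arctan(\delta\tan\vartheta)$ lies between $n\vartheta\delta$ and $n\vartheta\delta\tan1<\pi/2$. The bound follows from $\sin x\ge x/2$ on $[0,\pi/2]$.

For the last assertion, take $\vartheta=n^{-1/2}$ and $\delta=\min\{\vartheta,\mathrm{TV}(p,p^0)\}$. □
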